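# EFFICIENT ESTIMATION IN THE WICKSELL PROBLEM WHEN A VANISHING FRACTION OF THE BALLS CAN BE MEASURED

Claude

*Autonomous unpublished manuscript*

Suppose that, after observing $n$ cross-sections in the Wicksell problem, one may measure the true radii of $k=o(n)$ of the sectioned balls, chosen sequentially. We find the exact local asymptotic minimax risk for the value $G(y)<1$ of the distribution function of the squared radii at a fixed $y>0$, over Hölder classes of smoothness $\gamma>1/2$. For $\gamma\ge1$, the factor $(\log n)/(2\gamma)$ in the classical efficient variance becomes $\min\{(\log n)/(2\gamma),\ \frac23\log(n/k)\}$. The budget at which measurements begin to reduce the variance is also, up to a factor $n^{o(1)}$, the smallest with which one procedure can be locally asymptotically minimax both for $\gamma$ and for a smaller exponent above $1/2$. Sections alone never allow this.

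*Key words and phrases.* Wicksell's problem, two-phase sampling, sequential design, local asymptotic minimax, adaptation.

## 1. Introduction

A plane cuts a system of balls whose centers form a stationary Poisson process in $\mathbf R^3$. The squared radii are independent, with an unknown distribution function $G$, and the mean radius $m(G)=\int\sqrt v\,dG(v)$ is finite. The aim is to estimate $G(y)$ for a fixed $y>0$.

For the $i$th ball hit by the plane, let $X_i$ be the squared radius of the section and $Y_i$ that of the ball. Put $\nu(dv)=dG(v)/(2m(G))$. Since the heights of the centers are uniformly distributed, the pairs $(X_i,Y_i)$, $i=1,\dots,n$, are independent with law

$$
(v-x)^{-1/2}\,\mathbf 1\{0<x<v\}\,dx\,\nu(dv). \tag{1}
$$

Thus $X_i$ has density $f(x)=\int_x^\infty(v-x)^{-1/2}\nu(dv)$, and Fubini's theorem gives

$$
\Phi(z):=\int_z^\infty\frac{f(x)\,dx}{\sqrt{x-z}}=\pi\nu((z,\infty)),\qquad 1-G(y)=\frac{\Phi(y)}{\Phi(0)}. \tag{2}
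$$

All variances below are expressed through

$$
A(G)=\frac{f(y)}{\Phi^2(0)},\qquad B(G)=\frac{f(0)(1-G(y))^2}{\Phi^2(0)},\qquad \sigma^2(G)=A(G)+B(G).
$$

In the problem of Wicksell (1925) only the $X_i$ are seen. The empirical version of (2) then has asymptotic variance $\sigma^2(G)\,n^{-1}\log n$ [Watson (1971)]. Under regularity conditions, the isotonic estimator of Groeneboom and Jongbloed (1995) halves it. Golubev and Levit (1998) proved that on a Hölder class of smoothness $\gamma>1/2$ the local asymptotic minimax variance is

$$
\frac{\sigma^2(G)}{n}\cdot\frac{\log n}{2\gamma}, \tag{3}
$$

and that kernel estimators tuned to $\gamma$ attain it. Gili, Jongbloed and van der Vaart (2023) showed that the limit law of the isotonic estimator at a fixed $G$ adapts to the local behavior of $G$, and proved a corresponding lower bound.

The radius of a sectioned ball can be found by further work on that ball, for instance by cutting it again. How many such measurements does it take to go below (3), and which balls should be measured? One might expect $k=o(n)$ measurements to be of little use, since the variance $1/k$ of a direct sample is usually far larger than (3).

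We show that they can change both the constant and the rate. For Lipschitz $G$, for example, the best variance over all sequential ways of choosing the balls is

$$
\frac{\sigma^2(G)}{n}\min\Big\{\frac12\log n,\ \frac23\log\frac nk\Big\}.
$$

The gain starts at $k=n^{1/4}$. With $\sqrt n$ well-chosen balls the variance falls by one third, whereas $\sqrt n$ balls taken at random give no first-order gain. With $k=n/\log n$, the sections alone and a direct sample of size $k$ alone both give a variance of order $n^{-1}\log n$, while sections and measurements together give $n^{-1}\log\log n$.

The same threshold governs adaptation. Above it, a procedure that does not use $\gamma$ is efficient for every exponent in $(1/2,\gamma]$. Below it, efficiency for $\gamma$ forces an infinite normalized local maximal quadratic risk for every smaller exponent. In particular, no estimator based on sections alone attains (3), in the minimax sense, for two values of $\gamma$.

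Direct and indirect data have been combined before. Chan and Qin (2016) constructed the nonparametric maximum likelihood estimator in the Wicksell problem from linear, planar and spatial samples. Vardi and Zhang (1992) and Hesse (1995) studied multiplicative censoring and deconvolution with a nonvanishing share of exact observations. Selecting units for an expensive second measurement goes back to Neyman (1938). Our estimator uses the inverse probability weights of Horvitz and Thompson (1952), and is related to the augmented estimators of Robins, Rotnitzky and Zhao (1994). We know of no earlier efficiency bound for the Wicksell problem with a vanishing share of measured balls, whether selected or random.

## 2. Main results

We use the classes and losses of Golubev and Levit (1998). For $\gamma>1/2$ and $\alpha=\lceil\gamma\rceil-1$, let

$$
\|g\|_\gamma=\sup_{t\ge0}|g(t)|+\sup_{s>t\ge0}\frac{|g^{(\alpha)}(s)-g^{(\alpha)}(t)|}{(s-t)^{\gamma-\alpha}}.
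$$

The class $\mathscr G_\gamma$ consists of the distribution functions with $G(0)=0$, $m(G)<\infty$ and $\|G\|_\gamma<\infty$. Its metric is $\|G-G'\|_\gamma+|m(G)-m(G')|$, and $V$ denotes an open neighborhood in this metric. The class $\mathscr W$ consists of the even functions $w\ge0$ that are nondecreasing on $[0,\infty)$ and grow at most exponentially. The variable $\xi$ is standard normal.

A *procedure with budget $k$* observes $X_1,\dots,X_n$ and then reveals at most $k$ of the $Y_i$, one at a time. Each choice, the decision to stop and the final estimate $G_n$ may depend on everything seen so far and on independent randomization. Throughout, $1\le k=k_n=o(n)$ and

$$
\kappa=\min(\gamma,1),\qquad L=\log\frac nk,\qquad
\ell_n=\ell_n(\gamma)=\min\Big\{\frac{\log n}{2\gamma},\ \frac{L}{\kappa+1/2}\Big\}. \tag{4}
$$

The second term of the minimum is the smaller one exactly when $k>n^{b(\gamma)}$, where

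$$
b(\gamma)=1-\frac{2\kappa+1}{4\gamma}.
$$

This function increases strictly from 0 to 1 on $(1/2,\infty)$. The local maximal risk of a sequence of procedures is

$$
R_\gamma(G_n;G_0,w)=\lim_{V\downarrow G_0}\limsup_{n\to\infty}\sup_{G\in V}\mathbf E_G\,w\big(\sqrt{n/\ell_n}\,(G_n-G(y))\big).
$$

For a bounded function $K$ on $[0,1]$ with integral 1, put

$$
u_h(t)=\int_0^1K(s)\,(t-hs)_+^{-1/2}\,ds,
$$

where $t_+^{-1/2}=0$ for $t\le0$. Given estimates $\hat\Phi(0)$ and $\hat\Phi(y)$, their *ratio estimator* is the point of $[0,1]$ nearest to $1-\hat\Phi(y)/\hat\Phi(0)$, or 0 if $\hat\Phi(0)=0$. The kernel estimator of Golubev and Levit is the ratio estimator of

$$
\frac1n\sum_{i=1}^nu_h(X_i-z),\qquad h=n^{-1/(2\gamma)},\qquad \int_0^1s^jK(s)\,ds=0\quad(1\le j\le\alpha). \tag{5}
$$

Here and below $z\in\{0,y\}$.

Our procedure takes $K=1$ and uses the measurements to estimate the bias. Put

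$$
\delta=\frac{k}{nL},\qquad n_1=\lceil n/\sqrt L\rceil,\qquad \bar h=\min(1,n\delta^2),\qquad q(t)=2\big(\sqrt t-\sqrt{(t-\delta)_+}\big).
$$

Let $N$ be the number of $X_i$ in $(0,\delta]\cup(y,y+\delta]$. If $N\le k$, measure these $N$ balls. This makes the variables

$$
D_{iz}(h)=\frac{\mathbf 1\{z<X_i\le z+\delta,\ \ 1/n<Y_i-z<h\}}{q(Y_i-z)}
$$

observable; they are zero when the indicator vanishes. The first $n_1$ balls determine the bandwidths,

$$
\hat h_z=\max\Big\{h\in[1/n,\bar h]:\ \frac1{n_1}\sum_{i\le n_1}D_{iz}^2(h)\le1\Big\}, \tag{6}
$$

and the others give

$$
\hat\Phi(z)=\frac1{n-n_1}\sum_{i>n_1}\Big[u_{\hat h_z}(X_i-z)+\pi\Big(1-\frac{Y_i-z}{\hat h_z}\Big)D_{iz}(\hat h_z)\Big]. \tag{7}
$$

If $N>k$, measure nothing and use (7) with $\hat h_z=1/n$, for which all $D_{iz}$ vanish. Let $\hat G_n$ be the ratio estimator of (7). It has budget $k$ and does not depend on $\gamma$. Under condition (8) below it is well defined for all large $n$.

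In all four theorems, $\gamma>1/2$, $G_0\in\mathscr G_\gamma$ and $G_0(y)<1$. The last condition makes $A(G_0)$ and $B(G_0)$ positive.

THEOREM 1. *If*

$$
\liminf_{n\to\infty}\frac{\log k}{\log n}\ge b(\gamma), \tag{8}
$$

*then $R_\gamma(\hat G_n;G_0,w)\le\mathbf E\,w(\sigma(G_0)\xi)$ for every $w\in\mathscr W$. Without* (8), *the same bound holds for the procedure that uses $\hat G_n$ when $k\ge n^{b(\gamma)}$ and the kernel estimator* (5) *otherwise.*

No other way of choosing the balls does better.

THEOREM 2. *For every $w\in\mathscr W$ and every neighborhood $V$ of $G_0$,*

$$
\liminf_{n\to\infty}\inf_{G_n}\sup_{G\in V}\mathbf E_G\,w\big(\sqrt{n/\ell_n}\,(G_n-G(y))\big)\ge\mathbf E\,w(\sigma(G_0)\xi),
$$

*the infimum being over all procedures with budget $k$.*

To see what selection contributes, call a procedure *blind* if it measures the balls $1,\dots,k$. This is equivalent to measuring a simple random subsample. Put

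$$
\ell_{n,y}=\min\Big\{\frac{\log n}{2\gamma},\frac L\kappa\Big\},\qquad
\ell_{n,0}=\min\Big\{\frac{\log n}{2\gamma},\frac L{\kappa-1/2}\Big\},\qquad
v_n=A(G_0)\ell_{n,y}+B(G_0)\ell_{n,0}.
$$

THEOREM 3. *For every $w\in\mathscr W$,*

$$
\lim_{V\downarrow G_0}\limsup_{n\to\infty}\ \inf_{G_n\ \mathrm{blind}}\ \sup_{G\in V}\mathbf E_G\,w\big(\sqrt{n/v_n}\,(G_n-G(y))\big)=\mathbf E\,w(\xi),
$$

*and the same holds with $\liminf$ in place of $\limsup$.*

For $\gamma\ge1$ and $k=n^{1-o(1)}$, selection therefore reduces the variance from $(A+2B)L/n$ to $\frac23(A+B)L/n$.

The last theorem shows that (8) is necessary for adaptation. Write $w_2(x)=x^2$.

THEOREM 4. *Suppose that* (8) *fails, and let $1/2<\gamma'<\gamma$. If procedures $G_n$ with budget $k$ satisfy $R_\gamma(G_n;G_0,w_2)\le\sigma^2(G_0)$, then $R_{\gamma'}(G_n;G_0,w_2)=\infty$.*

Since $b$ is increasing, a procedure attaining the bound of Theorem 2 for both $\gamma'$ and $\gamma$ and all $w\in\mathscr W$ exists if and only if (8) holds. The classical problem is covered by taking $k=1$: then $\ell_n=(\log n)/(2\gamma)$, and the budget need not be used.

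The following picture guides the proofs. Each scale between $h$ and 1 adds the same amount to the variance of a kernel estimator, for a total of order $n^{-1}\log(1/h)$. When $K=1$, the bias comes only from the balls with $z<Y<z+h$. The correction in (7) estimates it with a variance of order at most $h^{\kappa+1/2}/(n\delta)+1/n$. So $h$ can be raised to about $(k/n)^{1/(\kappa+1/2)}$ at negligible cost. Conversely, the least favorable perturbation on the scales above this $h$ barely changes the law of $Y$ given $X=x$, uniformly in $x$. Hence no selection of $k$ balls can detect it.

## 3. Upper bound

In this section $V$ is a small ball around $G_0$, on which $\|G\|_\gamma$, $m(G)$ and $1/m(G)$ are bounded. Constants $C$ and remainder terms are uniform in $G\in V$. The first lemma is a form of Lemma 1 of Golubev and Levit (1998) that allows two bandwidths.

LEMMA 1. (a) *The functionals $A$ and $B$ are continuous on $\mathscr G_\gamma$, and for $G\in V$,*

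$$
\nu((s,t])\le C(t-s)^\kappa,\qquad f\le C,\qquad |f(x)-f(x')|\le C|x-x'|^{\kappa-1/2}.
$$

(b) *For $h,h'\in(0,1]$ we have $|u_h|\le Ch^{-1/2}$ and*

$$
\begin{gathered}
\mathbf E\,u_h(X-z)=\int_0^1K(s)\Phi(z+hs)\,ds,\\
\mathbf E\,u_h^2(X-z)=f(z)\log(1/h)+O(1),\qquad \mathbf E\,|u_h(X-y)u_{h'}(X)|=O(1).
\end{gathered}
$$

*In the last relation the two kernels may differ.*

PROOF. By the interpolation inequalities for Hölder norms, $\|g\|_\kappa\le C\|g\|_\gamma$. This gives the bound on $\nu$. Integration by parts gives

$$
4m(G)f(x)=\int_0^\infty\big(G(x+t)-G(x)\big)\,t^{-3/2}\,dt.
$$

The increment is at most $C\min(t^\kappa,1)$. It changes by at most $C\min(t,|x-x'|)^\kappa$ when $x$ is replaced by $x'$. The bounds on $f$ follow. The first of these estimates, applied to a difference of two distribution functions, shows that $f(z)$ is continuous in $G$, and hence so are $A$ and $B$.

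The formula for the mean follows from (2). Directly from its definition, $u_h$ vanishes for $t\le0$ and satisfies

$$
|u_h(t)|\le C\max(t,h)^{-1/2},\qquad |u_h(t)-t^{-1/2}|\le Cht^{-3/2}\quad(t\ge2h).
$$

Hence $\mathbf E\,u_h^2(X-z)=\int_{2h}^2t^{-1}f(z+t)\,dt+O(1)$, and (a) applies. Finally, $|u_{h'}(X)|\le Cy^{-1/2}$ when $X>y$, and $\mathbf E|u_h(X-y)|\le C\Phi(y)$. □

For estimates $\hat\Phi(z)$, write

$$
\Delta_z=\hat\Phi(z)-\Phi(z),\qquad \Lambda=\frac{\Delta_y-(1-G(y))\Delta_0}{\Phi(0)},\qquad d=n\max_z\operatorname{Var}\Delta_z.
$$

LEMMA 2. *Let $(\hat\Phi(0),\hat\Phi(y))$ be a sum of independent random vectors of norm at most $C_0n^{-1/2}$, with $|\mathbf E\Delta_z|\le C_0n^{-1/2}$. Let $G_n$ be the ratio estimator, let $\ell\to\infty$ with $\ell=o(n)$, and put $W_n=\sqrt{n/\ell}\,|G_n-G(y)|$.*

(a) *For each $\lambda>0$ and all large $n$, $\ \mathbf E\,e^{\lambda W_n}\le C\exp(C\lambda^2d/\ell)$.*

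(b) *If also $d\le C_0\ell$ and $n\operatorname{Var}\Lambda\le s^2\ell$ for a fixed $s>0$, then $\mathbf E\,w(W_n)\le\mathbf E\,w(s\xi)+o(1)$ for each $w\in\mathscr W$.*

*Both statements are uniform over $G\in V$ and over estimates satisfying the assumptions.*

PROOF. If $\hat\Phi(0)>0$, then

$$
|G_n-G(y)|\le|\Lambda|\,\Phi(0)/\hat\Phi(0). \tag{9}
$$

Use (9) when $|\Delta_0|\le\Phi(0)/2$, and $|G_n-G(y)|\le1$ otherwise. In both cases $|G_n-G(y)|\le C\max_z|\Delta_z|$. After multiplication by $\sqrt{n/\ell}$, the centered summands and the biases are $O(\ell^{-1/2})$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now gives (a).

For (b), take any sequence of distributions and estimates, and a subsequence on which $(n/\ell)\operatorname{Var}\Lambda\to s_1^2\le s^2$. By Lindeberg's theorem, or Chebyshev's inequality if $s_1=0$, the variable $\sqrt{n/\ell}\,\Lambda$ converges in law to $s_1\xi$. Also $\Delta_0\to0$ in probability. By (9),

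$$
\limsup\mathbf P\{W_n\ge t\}\le\mathbf P\{s|\xi|\ge t\},\qquad t\ge0.
$$

Each set $\{x\ge0:w(x)>u\}$ is empty or a half-line, and (a) gives $\mathbf P\{w(W_n)>u\}\le C(1+u)^{-2}$. Integrate over $u$ and apply the reverse Fatou lemma. □

We next control the bandwidths (6), computed without regard to the budget. Put

$$
\rho_z(h)=\mathbf E\,D_{1z}^2(h),\qquad h_*=\min\big(\delta^{1/(\kappa+1/2)},\bar h\big),\qquad
U=\sum_z\Big[\big(\log(h_*/\hat h_z)\big)_++\rho_z(\hat h_z)\Big].
$$

LEMMA 3. *Under* (8), *$\log(1/h_*)\sim\ell_n\sim L/(\kappa+1/2)$. For large $n$, $D_{iz}(h)\le\sqrt n$ whenever $h\le\bar h$, and*

$$
\mathbf P\{U>x\}\le C\exp\big(-x/(C\sqrt L)\big),\qquad x\ge0. \tag{10}
$$

PROOF. Condition (8) says that $\log n\ge(2\gamma-o(1))L/(\kappa+1/2)$. Therefore $\ell_n\sim L/(\kappa+1/2)$. Since $\log(1/\delta)\sim L$ and $\gamma\ge\kappa$,

$$
\log\frac1{n\delta^2}\le\Big(2-\frac{2\kappa}{\kappa+1/2}+o(1)\Big)L=(1+o(1))\frac{L}{\kappa+1/2}.
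$$

This proves the first assertion.

We have $1/q(t)\le\max(t^{-1/2},t^{1/2}/\delta)$, which is at most $\sqrt n$ on $[1/n,\bar h]$. Moreover, $q(t)$ is the integral of $(z+t-x)_+^{-1/2}$ over $z<x\le z+\delta$. So by (1), for bounded $g$,

$$
\mathbf E\,g(Y_1-z)D_{1z}(h)=\int_{z+1/n}^{z+h}g(v-z)\,\nu(dv). \tag{11}
$$

In particular, $\rho_z$ is continuous and nondecreasing, with $\rho_z(1/n)=0$. Summing the bound of Lemma 1(a) over dyadic intervals gives

$$
\rho_z(h)=\int_{z+1/n}^{z+h}\frac{\nu(dv)}{q(v-z)}\le C\big(h^{\kappa-1/2}+h^{\kappa+1/2}/\delta\big).
$$

Let $S(h)$ be the average in (6). It is nondecreasing and left-continuous in $h$. If $h_*e^{-x}\ge1/n$, Markov's inequality gives

$$
\mathbf P\{\hat h_z<h_*e^{-x}\}\le\mathbf P\{S(h_*e^{-x})>1\}\le Ce^{-(\kappa-1/2)x}.
$$

Otherwise the probability on the left is zero.

Now let $2\le x<\rho_z(\bar h)$, and choose $h$ with $\rho_z(h)=x$. The event $\rho_z(\hat h_z)>x$ implies $S(h)\le1\le x/2$. The variable $n_1S(h)/n$ is a sum of independent variables with values in $[0,1]$, and its mean is at least $x/\sqrt L$. By Chernoff's bound for the lower tail,

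$$
\mathbf P\{\rho_z(\hat h_z)>x\}\le\exp\big(-x/(8\sqrt L)\big).
$$

For $x\ge\rho_z(\bar h)$ this probability is zero. A union bound over the four terms of $U$ gives (10). □

PROOF OF THEOREM 1. Assume (8). First ignore the budget, so that (6) is always used, and condition on the first $n_1$ pairs. By Lemmas 1 and 3, the summands in (7), including the factor $1/(n-n_1)$, are $O(n^{-1/2})$. For $K=1$, Lemma 1 and (2) give

$$
\mathbf E\,u_h(X-z)=\pi\int_z^\infty\min\Big(\frac{v-z}h,1\Big)\nu(dv).
$$

Adding (11) with $g(t)=\pi(1-t/h)$, we see that the conditional bias of (7) is at most $\pi\nu((z,z+1/n])\le Cn^{-\kappa}$ in absolute value.

Lemma 1 and Minkowski's inequality bound the conditional variances. They give $d\le C(\ell_n+U)$ and

$$
\big((n-n_1)\operatorname{Var}\Lambda\big)^{1/2}\le\big(\sigma^2(G)(\log(1/h_*)+U)+C\big)^{1/2}+C\sqrt U.
$$

Fix $s>\sup_V\sigma(G)$. On the event $U\le\ell_n^{3/4}$, Lemma 2(b) with $\ell=\ell_n$ bounds the conditional risk by $\mathbf E\,w(s\xi)+o(1)$. The complementary event has probability $o(1)$ by (10). Its contribution to the risk is $o(1)$ by the Cauchy–Schwarz inequality, because Lemma 2(a) and (10) give

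$$
\mathbf E\,w^2(W_n)\le C\,\mathbf E\exp(CU/\ell_n)=O(1).
$$

Now restore the budget. The count $N$ is binomial with mean at most $Ck/L$, so for large $n$

$$
\mathbf P\{N>k\}\le e^{-k}\,\mathbf E\,e^N\le e^{-k/2}.
$$

On this event we use the estimator with bandwidths $1/n$. For that estimator $d\le C\log n$, so its loss has second moment at most $Cn$ by Lemma 2(a). The event thus contributes at most $C\sqrt n\,e^{-k/4}$, which tends to zero by (8).

Let $V\downarrow G_0$ and $s\downarrow\sigma(G_0)$. Since $\mathbf E\,w(s\xi)$ is continuous in $s>0$, the first assertion follows.

Along the indices with $k<n^{b(\gamma)}$ we have $\ell_n=(\log n)/(2\gamma)$. By Taylor's formula, (5) has bias $O(h^\gamma)=O(n^{-1/2})$. Lemmas 1 and 2 give the required bound along these indices, and the first assertion gives it along the others. □

PROOF OF THE UPPER BOUND IN THEOREM 3. If $\ell_{n,z}=(\log n)/(2\gamma)$, estimate $\Phi(z)$ by (5). Otherwise take $K=1$, $h=\exp(-\ell_{n,z})$ and

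$$
\hat\Phi(z)=\frac1n\sum_{i\le n}u_h(X_i-z)+\frac\pi k\sum_{i\le k}\Big(1-\frac{Y_i-z}h\Big)\frac{\mathbf 1\{t_z<Y_i-z<h\}}{2\sqrt{Y_i}},
$$

with $t_y=0$ and $t_0=n/k^2$. The law of $Y_i$ is $2\sqrt v\,\nu(dv)$, so the absolute bias is at most $\pi\nu((z,z+t_z])$. Note that $h\ge n^{-1/(2\kappa)}$.

For $z=y$ we have $h^\kappa=k/n$, whence $k\ge\sqrt n$. The summands of the correction are therefore $O(n^{-1/2})$, and its variance is at most $Ch^\kappa/k=C/n$.

For $z=0$ we have $h^{\kappa-1/2}=k/n$, whence $t_0\le n^{-1/(2\kappa)}$ and the bias is $O(n^{-1/2})$. The summands of the correction are at most $\pi/(2k\sqrt{t_0})=\pi/(2\sqrt n)$, and its variance is at most $Ch^{\kappa-1/2}/k=C/n$.

In every case Lemma 1 gives $d=O(v_n)$ and

$$
n\operatorname{Var}\Lambda\le(1+o(1))\big(A(G)\ell_{n,y}+B(G)\ell_{n,0}\big).
$$

Lemma 2(b) therefore applies with $\ell=v_n$ and any $s>1$, once $V$ is small enough. □

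## 4. The lower bound

Two ideas come from Golubev and Levit (1998): moving first to a nearby distribution with enough mass around $0$ and $y$, and perturbing its density by truncations of $1/(v-z)$. We add a bound on the information in the measurements (Lemma 6) and, for Theorem 4, a perturbation on finer scales.

Let $G_1$ have density proportional to $(v^{\kappa-1}+|v-y|^{\kappa-1})e^{-v}$ on $(0,\infty)$. Then $G_1\in\mathscr G_\gamma$, and $G_*=(1-\varepsilon)G_0+\varepsilon G_1$ tends to $G_0$ as $\varepsilon\to0$. Fix $\varepsilon\in(0,1)$. In this section $\nu,f,\Phi,A,B$ refer to $G_*$. For some $c>0$,

$$
\nu(dv)\ge c|v-z|^{\kappa-1}dv\quad(v>0,\ |v-z|\le1),\qquad f\ge c\ \text{ on }[0,y+1]. \tag{12}
$$

Let $\varphi$ be smooth, even and nonincreasing on $[0,\infty)$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. For $0<h<r\le1$ put

$$
\chi_{h,r}(t)=\frac{\varphi(t/r)-\varphi(t/h)}t=-\frac d{dt}\int_h^r\varphi(t/s)\,\frac{ds}s. \tag{13}
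$$

This function is odd and is nonnegative for $t>0$. It satisfies

$$
|\chi_{h,r}(t)|\le|t|^{-1}\mathbf 1\{h/2\le|t|\le r\},\qquad\int_0^\infty\chi_{h,r}(t)\,dt=\log(r/h). \tag{14}
$$

Fix $r=\min(1,y/2)$ and consider the triples

$$
(z_j,h_j,r_j)=(y,h_1,r),\quad(0,h_2,r),\quad(0,h_3,h_2),\qquad j=1,2,3.
$$

The bandwidths will satisfy $h_1,h_2\ge n^{-1/(2\gamma)}$, $h_3\ge n^{-1/(2\gamma')}$ and $l_j:=\log(r_j/h_j)\to\infty$. The third triple is used only for Theorem 4; elsewhere it is omitted, together with the coordinate $\theta_3$. For $\theta\in\mathbf R^2\times[0,\infty)$ put

$$
c_j=\frac1\pi\Big(\frac{f(z_j)}{nl_j}\Big)^{1/2},\qquad\omega_j(v)=c_j\chi_{h_j,r_j}(v-z_j),\qquad\omega_\theta=\sum_j\theta_j\omega_j.
$$

Let $G_\theta$ be obtained by normalizing $\nu(dv)+\omega_\theta(v)\,dv$ on $(0,\infty)$ to total mass one. In the lemmas, $\theta$ is fixed, and constants may depend on $\theta$ and $\varepsilon$.

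LEMMA 4. *For large $n$, $G_\theta$ is a distribution function. It converges to $G_*$ in $\mathscr G_\gamma$ if $\theta_3$ is zero or absent, and in $\mathscr G_{\gamma'}$ otherwise. Moreover,*

$$
\sqrt n\,\big(G_\theta(y)-G_*(y)\big)=-\theta_1\sqrt{Al_1}+\theta_2\sqrt{Bl_2}+\theta_3\sqrt{Bl_3}+o(1). \tag{15}
$$

PROOF. For $j=1,2$, (14) gives $|\omega_j(v)|\le Cc_jh_j^{-\kappa}|v-z_j|^{\kappa-1}$, and

$$
c_jh_j^{-\kappa}\le c_jh_j^{-\gamma}\le Cl_j^{-1/2}\to0.
$$

Since $\theta_3\omega_3\ge0$ on $(0,\infty)$, positivity follows from (12).

By the integral representation in (13), the function $v\mapsto\int_0^v\omega_j$ has $\|\cdot\|_\gamma$-norm at most $Cc_j(l_j+h_j^{-\gamma})$. This tends to zero for $j=1,2$. The same holds for $j=3$ with $\gamma'$ in place of $\gamma$. Also $\int_0^\infty(1+\sqrt v)|\omega_j|\,dv\le Cc_jl_j\to0$. The convergence follows.

By oddness $\int_0^\infty\omega_1=0$, so (14) gives

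$$
1-G_\theta(y)=\frac{\Phi(y)+\pi\theta_1c_1l_1}{\Phi(0)+\pi\theta_2c_2l_2+\pi\theta_3c_3l_3}.
$$

Here $\pi c_jl_j=(f(z_j)l_j/n)^{1/2}$ and $l_j\le\log n$. Expanding the ratio gives (15). □

Let $f_\theta$ be the density of the sections under $G_\theta$.

LEMMA 5. *There are statistics $Z_n$, not depending on $\theta$, such that under $G_*$, $Z_n$ converges in law to $\mathscr N(0,I)$ and*

$$
\sum_{i=1}^n\log\frac{f_\theta}f(X_i)=\theta^\top Z_n-\frac{|\theta|^2}2+o_{\mathbf P}(1).
$$

PROOF. For $x>0$ put $\zeta_j(x)=\int_x^\infty\omega_j(v)(v-x)^{-1/2}dv$ and $\zeta_\theta=\sum\theta_j\zeta_j$. These functions vanish for $x>y+1$, and

$$
f_\theta=(f+\zeta_\theta)\Big/\Big(1+\int_0^\infty\zeta_\theta\Big).
$$

Consider

$$
J(x)=\int_x^\infty\frac{1-\varphi(t)}{t\sqrt{t-x}}\,dt,\qquad x\in\mathbf R.
$$

The substitution $t=x+s^2$ shows that $\int_x^\infty t^{-1}(t-x)^{-1/2}dt$ equals $\pi x^{-1/2}$ for $x>0$, and has principal value 0 for $x<0$. Hence $J(x)=\pi x^{-1/2}$ for $x\ge1$. For $x\le-2$,

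$$
J(x)=\int_0^1\frac{\varphi(t)}t\big[(|x|-t)^{-1/2}-(|x|+t)^{-1/2}\big]dt=O(|x|^{-3/2}).
$$

As $J$ is bounded on $[-2,1]$, the function $J_0(x)=J(x)-\pi x^{-1/2}\mathbf 1\{x>1\}$ is bounded and square integrable. By scaling,

$$
\zeta_j(z_j+t)=c_j\Big[\pi t^{-1/2}\mathbf 1\{h_j<t\le r_j\}+h_j^{-1/2}J_0(t/h_j)-r_j^{-1/2}J_0(t/r_j)\Big].
$$

The last two terms in the bracket have $L^2$ norms at most $\|J_0\|_2$, and $\sqrt n\,c_j\to0$. The leading terms of the different $\zeta_j$ have disjoint supports. Using (12), Lemma 1(a) and $h_j\ge1/n$, we obtain

$$
\sup_x\frac{|\zeta_j(x)|}{f(x)}\to0,\qquad\sqrt n\int|\zeta_j|\to0,\qquad n\int\frac{\zeta_i\zeta_j}f\to\mathbf 1\{i=j\}. \tag{16}
$$

Take $Z_{nj}=\sum_i\big(\zeta_j(X_i)/f(X_i)-\int\zeta_j\big)$. By (16), Lindeberg's theorem applies to $Z_n$, and $\sum_i(\zeta_\theta/f)^2(X_i)\to|\theta|^2$ in probability. A second-order expansion of the logarithm finishes the proof. □

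Fix a procedure, and let $\mathbf P_\theta$ be the law under $G_\theta$ of everything it observes, including its randomization. Let $Q_\theta(\cdot|x)$ be the law of $Y$ given $X=x$. Define $\bar{\mathbf P}_\theta$ by running the same procedure when the $X_i$ have density $f_\theta$ but the $Y_i$ are drawn from the unperturbed laws $Q_0(\cdot|X_i)$.

LEMMA 6. *For large $n$, uniformly over procedures with budget $k$,*

$$
\|\mathbf P_\theta-\bar{\mathbf P}_\theta\|_{TV}^2\le C\,\frac kn\sum_j\frac{h_j^{-\kappa-1/2}}{l_j}. \tag{17}
$$

*For blind procedures, with $\theta_3$ absent,*

$$
\|\mathbf P_\theta-\bar{\mathbf P}_\theta\|_{TV}^2\le C\,\frac kn\Big(\frac{h_1^{-\kappa}}{l_1}+\frac{h_2^{1/2-\kappa}}{l_2}\Big). \tag{18}
$$

PROOF. Let $H(x)$ be the Kullback–Leibler divergence of $Q_\theta(\cdot|x)$ from $Q_0(\cdot|x)$. Given the sections, the randomization and the earlier measurements, a newly revealed $Y_i$ has law $Q_\theta(\cdot|X_i)$ under $\mathbf P_\theta$ and $Q_0(\cdot|X_i)$ under $\bar{\mathbf P}_\theta$. Pinsker's inequality and the chain rule therefore give

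$$
2\|\mathbf P_\theta-\bar{\mathbf P}_\theta\|_{TV}^2\le\mathbf E_\theta\sum_{i\ \mathrm{measured}}H(X_i). \tag{19}
$$

Let $g$ be the density of $\omega_\theta(v)\,dv$ with respect to $\nu$, which exists by (12). By (1),

$$
\frac{dQ_\theta(\cdot|x)}{dQ_0(\cdot|x)}(v)=\frac{1+g(v)}{1+\zeta_\theta(x)/f(x)},\qquad\int g(v)\,Q_0(dv|x)=\frac{\zeta_\theta(x)}{f(x)}.
$$

Bound $H$ by the $\chi^2$ divergence and use (16), (12) and (14). For large $n$,

$$
H(x)\le2\int g^2(v)\,Q_0(dv|x)\le\frac C{f(x)}\sum_jc_j^2\int_{h_j/2\le|v-z_j|\le1}|v-z_j|^{-1-\kappa}(v-x)_+^{-1/2}\,dv. \tag{20}
$$

The right side vanishes for $x>y+1$, and $f\ge c$ elsewhere. The function $|t|^{-1-\kappa}\mathbf 1\{|t|\ge1/2\}$ is bounded and integrable, so its convolution with $|t|^{-1/2}$ is bounded. By scaling, the $j$th integral in (20) is at most $Ch_j^{-\kappa-1/2}$ for all $x$. Together with (19), this proves (17).

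For a blind procedure, the right side of (19) equals $k\int Hf_\theta$, which is at most $2k\int Hf$ by (16). Integration over $x$ turns the $j$th integral in (20) into that of $2\sqrt v\,|v-z_j|^{-1-\kappa}$ over the positive $v$ in the same range. This is $O(h_1^{-\kappa})$ for $j=1$ and $O(h_2^{1/2-\kappa})$ for $j=2$, which proves (18). □

We use these lemmas through the following consequence. Suppose that $\|\mathbf P_\theta-\bar{\mathbf P}_\theta\|_{TV}\to0$ for each $\theta$, and let $T_n$ be statistics of the procedures. Every subsequence has a further subsequence along which $(T_n,Z_n)$ converges in law under $\mathbf P_0$, if $T_n$ is regarded as an element of $[-\infty,\infty]$. The density $d\bar{\mathbf P}_\theta/d\mathbf P_0$ is the likelihood ratio in Lemma 5. Le Cam's third lemma [van der Vaart (1998), Theorem 6.6] thus gives, under $\bar{\mathbf P}_\theta$ and hence under $\mathbf P_\theta$,

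$$
(T_n,Z_n)\Rightarrow(T,Z),\qquad Z\sim\mathscr N(\theta,I), \tag{21}
$$

where the law of $T$ given $Z$ does not depend on $\theta$.

PROOF OF THEOREM 2. Choose $\varepsilon$ so small that $G_*\in V$, and take $h_1=h_2=e^{-\ell_n}$. By (4), these bandwidths are admissible, $l_j\sim\ell_n$, and the right side of (17) is $O(1/\ell_n)$.

Take any sequence of procedures and put $T_n=\sqrt{n/\ell_n}\,(G_n-G_*(y))$. By (15),

$$
\sqrt{n/\ell_n}\,(G_\theta(y)-G_*(y))\to a^\top\theta,\qquad a=(-\sqrt A,\sqrt B)^\top.
$$

Let $w_-\le w$ be the lower semicontinuous version of $w$, extended by its limit at $\pm\infty$. Pass to a subsequence along which the maximal risk over $V$ tends to its lower limit and (21) holds. Each $G_\theta$ eventually lies in $V$. By the portmanteau theorem, this lower limit is therefore at least

$$
\sup_\theta\mathbf E_\theta\,w_-(T-a^\top\theta).
$$

Replacing infinite values of $T$ by 0 cannot increase this quantity. In the model $Z\sim\mathscr N(\theta,I)$, every randomized estimator of $a^\top\theta$ has maximal risk at least $\mathbf E\,w_-(|a|\xi)$ [van der Vaart (1998), Proposition 8.6]. This bound equals $\mathbf E\,w(\sigma(G_*)\xi)$. Now let $\varepsilon\to0$. □

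PROOF OF THE LOWER BOUND IN THEOREM 3. Take $h_1=\exp(-\ell_{n,y})$ and $h_2=\exp(-\ell_{n,0})$, so that the right side of (18) tends to zero. Repeat the last proof with $v_n$ in place of $\ell_n$. Along a further subsequence, the vector $v_n^{-1/2}(-\sqrt{Al_1},\sqrt{Bl_2})^\top$ converges to some $a$ with

$$
|a|^2\ge\min\{A/A(G_0),\ B/B(G_0)\}.
$$

The right side tends to 1 as $\varepsilon\to0$. □

PROOF OF THEOREM 4. Since (8) fails, there are $\tau\in(1/(2\gamma),1/(2\gamma'))$ and a subsequence along which $L\ge(\kappa+1/2)\tau\log n$. We work along this subsequence. There $\ell_n=(\log n)/(2\gamma)$ and $\ell_n(\gamma')\le(\gamma/\gamma')\ell_n$. Take

$$
h_1=h_2=n^{-1/(2\gamma)},\qquad h_3=n^{-\tau}.
$$

The right side of (17) tends to zero. By (15), $\sqrt{n/\ell_n}\,(G_\theta(y)-G_*(y))$ converges to $\mu+a_3\theta_3$, where

$$
\mu=-\theta_1\sqrt A+\theta_2\sqrt B,\qquad a_3=\sqrt{B(2\gamma\tau-1)}.
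$$

Fix a neighborhood $V'$ of $G_0$ in $\mathscr G_{\gamma'}$ and a number $t>0$, and put $\eta=e^{-t^2}/48$. By assumption, there is a neighborhood $V$ of $G_0$ in $\mathscr G_\gamma$ on which the upper limit of the normalized maximal quadratic risk is at most $\sigma^2(G_0)+\eta$. Choose $\varepsilon$ so small that

$$
G_*\in V\cap V',\qquad B\ge B(G_0)/2,\qquad|\sigma_*^2-\sigma^2(G_0)|\le\eta,
$$

where $\sigma_*=\sigma(G_*)$. Apply (21) to $T_n=\sqrt{n/\ell_n}\,(G_n-G_*(y))$. Lemma 4 and the portmanteau theorem give

$$
\mathbf E_\theta(T-\mu)^2\le\sigma_*^2+2\eta\qquad\text{whenever }\theta_3=0. \tag{22}
$$

Give $(\theta_1,\theta_2)$ the prior $\mathscr N(0,s^2I)$, and let $\Pi_u$ be the joint law of $(\theta_1,\theta_2,Z,T)$ when $\theta_3=u$. The posterior mean of $\mu$ is

$$
M=\beta(-Z_1\sqrt A+Z_2\sqrt B),\qquad\beta=s^2/(1+s^2),
$$

and $M-\mu$ has second moment $\beta\sigma_*^2$ under every $\Pi_u$. By (22) and the orthogonality of $T-M$ and $M-\mu$,

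$$
\int(T-M)^2\,d\Pi_0\le(1-\beta)\sigma_*^2+2\eta\le3\eta
$$

for $s$ large. Since $d\Pi_t/d\Pi_0=\exp(tZ_3-t^2/2)$, the Cauchy–Schwarz and Chebyshev inequalities give

$$
\Pi_t\{|T-M|>1\}\le(3\eta e^{t^2})^{1/2}=\frac14,\qquad\Pi_t\{|M-\mu|>2\sigma_*\}\le\frac14.
$$

So $|T-\mu|\le1+2\sigma_*$ with $\Pi_t$-probability at least $1/2$, while the quantity to be estimated is $\mu+a_3t$. Each $G_\theta$ with $\theta_3=t$ eventually lies in $V'$. Hence

$$
\limsup_{n\to\infty}\sup_{G\in V'}\frac n{\ell_n(\gamma')}\,\mathbf E_G\big(G_n-G(y)\big)^2\ge\frac{\gamma'}{2\gamma}\,(a_3t-1-2\sigma_*)_+^2.
$$

The left side does not depend on $t$. As $t\to\infty$, $a_3$ stays bounded away from zero and $\sigma_*$ stays bounded. The left side is therefore infinite for every $V'$. □
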